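# Reactive power feedback control with arbitrary impedance errors: a sign criterion and radial grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wrong the grid model inside a feedback voltage controller can be, when both voltages and reactive powers are constrained. On a linearized radial grid, the distributed algorithm of Bolognani, Carli, Cavraro and Zampieri, run with separated step sizes, tolerates arbitrary errors in the line impedances and arbitrary X/R ratios. It converges to a feasible point whenever one exists, with synchronous or asynchronous updates, and it needs only the topology. For a general linear plant with a separable quadratic cost, the algorithm can be tuned to converge to a unique feasible set point, for all feasible limits, if and only if corresponding minors of the true and assumed sensitivity matrices have the same sign. Among grids with uniform X/R ratio, we characterize the topologies on which this holds for all impedances. For the exact AC equations of a radial grid with varying loads, we give a centralized adaptive law that uses no probing. Its long-run excess voltage violation is bounded by the load variation and the linearization error.

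## I. Introduction

Inverters in a distribution grid can keep voltages within limits by adjusting their reactive power. Feedback strategies do so without monitoring the loads, but they still contain a model: the sensitivity of the voltages to the injections. The line data needed for this model are often unreliable.

Bolognani, Carli, Cavraro and Zampieri [1] proposed such a strategy, with communication between neighbors only. Their analysis assumes a common X/R ratio and correct line parameters. Their simulations indicate that a wide spread of X/R ratios does little harm, and they point out that integral action removes the violations provided that the loop is stable. This leaves two questions. Does a loop built on a wrong model have an equilibrium at all? If so, can it be made to converge?

Later analyses [2]–[5] use correct sensitivities or treat the model error as a bounded perturbation. The experiments in [6] succeeded with a very crude model, and that paper describes the theory of this robustness as open. The closest result is that of Colombino, Simpson-Porco and Bernstein [7], who give sufficient tests based on strong monotonicity, with voltage limits replaced by penalties. Section VIII shows that such a test can fail under an arbitrarily small impedance error once the penalty is stiff.

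The sensitivities can also be learned. The method in [8] relies on persistent excitation. The method in [9] does not, and it allows an unknown topology, but it requires every candidate model to be feasible with a margin.

In this paper we show that robustness is decided by the signs of the minors of the sensitivity matrix.

- On a linearized radial grid, the algorithm of [1] with separated step sizes converges to a feasible point, if one exists, for all true and assumed impedances (Theorem 1).
- For any linear plant with a separable quadratic cost, agreement of the signs is necessary and sufficient for a tuning that gives a unique feasible limit for all feasible constraints. One reversed sign can defeat every tuning (Theorem 2).
- For meshed grids with uniform X/R ratio, a graph condition decides whether the signs depend on the impedances (Theorem 3).
- On radial grids, the same structure gives an explicit tracking bound for a centralized adaptive law under the exact AC equations, with no probing and no feasibility assumption (Theorem 4).

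The guarantees concern the constraints. With a wrong model, the limit need not minimize the losses.

Several ingredients have precedents. Determinant conditions are classical in unconstrained integral control [10], and stabilizing a linear iteration by separated gains is the idea of Fisher and Fuller [11]. Signs of minors are the subject of oriented matroid theory [12], and they govern the bijectivity of generalized polynomial maps [13]. Definition 2 below is a variant of Ingleton's adequate matrices (see [14]).

Sections II–V set up the model and the problem. Section VI gives the algorithms and Section VII the main results. Section VIII contains examples, and the longer proofs are in the appendices.

## II. Mathematical preliminaries and notation

For a matrix $Y$, we write $Y_\alpha$ for the rows in $\alpha$ and $Y_{\alpha\beta}$ for a submatrix. The vector $\mathbf 1_k$ is the $k$-th unit vector. The notation $0\le a\perp b\ge0$ means $a,b\ge0$ and $a^Tb=0$.

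**Definition 1.** Two real matrices of the same size are *sign-equivalent* if corresponding minors, of every order, have the same sign in $\{-,0,+\}$.

Let $\mathcal I=\{i_1<\dots<i_k\}$ and $\mathcal J=\{j_1<\dots<j_k\}$ be sets of vertices of a graph. A *linkage* $\mathcal P$ from $\mathcal I$ to $\mathcal J$ is a family of vertex-disjoint paths joining each $i_l$ to $j_{\sigma(l)}$, for some permutation $\sigma$. A path may be a single vertex. We put $\operatorname{sgn}\mathcal P=\operatorname{sgn}\sigma$.

A forest has at most one linkage from $\mathcal I$ to $\mathcal J$. Indeed, an edge is used exactly when each of its two sides contains an odd number of points of $\mathcal I\triangle\mathcal J$.

The next expansion is classical (compare [15]).

**Lemma 1.** Let $Y$ be square, and obtain $Y'$ by replacing row $j_l$ with $\mathbf 1_{i_l}^T$ for each $l$. Then
$$\det Y'=\sum_{\mathcal P}\operatorname{sgn}\mathcal P\prod_{(a,b)\in\mathcal P}(-Y_{ab})\;\det Y_{\mathcal P^c\mathcal P^c},\tag{1}$$
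where $\mathcal P$ ranges over the linkages from $\mathcal I$ to $\mathcal J$ in the graph of $Y$, and $\mathcal P^c$ is the set of unused vertices. Up to sign, $\det Y'$ is the minor of $Y$ without rows $\mathcal J$ and columns $\mathcal I$. If $Y$ is invertible, $\det Y'=\det Y\,\det (Y^{-1})_{\mathcal I\mathcal J}$.

*Proof.* A permutation contributing to $\det Y'$ sends $j_l$ to $i_l$. Removing these arcs leaves a linkage and a permutation of the unused vertices. A cycle made of $c$ paths with $d$ edges in total has sign $(-1)^{c-1}(-1)^d$, which gives (1). The other claims follow by expanding along the replaced rows and by computing $\det(Y'Y^{-1})$. ∎

We use two published facts.

**(F1)** [14, Ch. 3 and 7] Suppose that all principal minors of $Q$ are positive. Then $0\le\nu\perp Q\nu+a\ge0$ has a unique solution for every $a$. The solution is continuous and piecewise affine in $a$. On each piece, $\nu_\alpha=-Q_{\alpha\alpha}^{-1}a_\alpha$ for some set $\alpha$, and the other entries vanish.

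**(F2)** [16] Let $f$ be a continuous piecewise affine map that has a zero. There is a constant $C$ such that $\operatorname{dist}(z,f^{-1}(0))\le C\|f(z)\|$ whenever $\|f(z)\|$ is small enough.

## III. Cyber-physical model

### A. Physical layer

The grid is a connected simple graph $\mathcal G$ on the buses $0,\dots,n$. Bus $0$ is the point of common coupling, with voltage $u_0=1$ in per unit. Line $e$ has impedance $z_e=r_e+jx_e$, where $r_e\ge0$ and $x_e>0$. The grid is *radial* if $\mathcal G$ is a tree.

Buses $1,\dots,n$ have prescribed complex power injections $s$. A set $\mathcal C$ of $m$ of them hosts microgenerators, whose reactive powers form the input $q\in\mathbb R^m$. The others form the unmonitored set $\mathcal U$.

Let $A$ be the line-by-bus incidence matrix without the column of bus $0$. For positive line weights $x$, define
$$\Lambda(x)=A^T\operatorname{diag}(x)^{-1}A,\qquad M(x)=\big(\Lambda(x)^{-1}\big)_{\mathcal C\mathcal C}.$$
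Both matrices are positive definite.

### B. Cyber layer

Each microgenerator is an agent that measures its voltage phasor. As in [1], two agents are neighbors when some path joins them without meeting another agent or bus $0$.

The agents are given arbitrary line weights $\hat z_e>0$ and an arbitrary angle $\theta\in(0,\pi/2]$. These need not be related to the true impedances. The agents use the matrix
$$\hat G=M(\hat z)^{-1}.$$
It is a Schur complement of $\Lambda(\hat z)$, so its off-diagonal entries vanish except between neighbors.

## IV. Approximated model and its properties

Agent $h$ forms the two signals
$$v_h=\tfrac12|u_h|^2,\qquad y_h=-\Im\big(e^{-j\theta}(u_h-u_0)\big).$$
To first order in the injections, $u=\mathbf 1+\Lambda(z)^{-1}\bar s$ [1], [17]. Therefore
$$v=Hq+d,\qquad y=Wq+c,\tag{2}$$
where $c$ and $d$ depend on the loads and the active generation.

On a radial grid, $\Lambda(z)^{-1}=A^{-1}\operatorname{diag}(z)A^{-T}$ is linear in $z$. Hence, for any X/R ratios,
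$$H=M(x),\qquad W=M(w),\qquad w_e=r_e\cos\theta+x_e\sin\theta>0.$$
The same formulas hold on a meshed grid with uniform X/R ratio. The sensitivity assumed by the agents is $\hat H=M(\hat x)$, where $\hat x=\hat z\sin\theta$. Set
$$\Phi=\begin{bmatrix}-H\\H\\-I\\I\end{bmatrix},\qquad \hat\Phi=\begin{bmatrix}-\hat H\\\hat H\\-I\\I\end{bmatrix},\qquad K=\Phi W^{-1}\hat\Phi^T .$$

With a correct model, $K$ is symmetric and positive semidefinite, and the analysis of [1] rests on this. A model error generally destroys both properties. The following one survives.

**Definition 2.** The triple $(H,\hat H,W)$ is *matched* if $\det K_{\alpha\alpha}>0$ whenever $\Phi_\alpha$ or $\hat\Phi_\alpha$ has linearly independent rows.

All other principal minors of $K$ are then zero.

**Proposition 1.** On a radial grid, $(M(x),M(\hat x),M(w))$ is matched for all positive $x,\hat x,w$ and every set $\mathcal C$.

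The proof is in Appendix A.

## V. Voltage regulation problem

The agents must reach a set point with
$$v_{\min}\le v\le v_{\max},\qquad q_{\min}\le q\le q_{\max},$$
where the limits may differ between agents. Under (2), this reads
$$\Phi q+b\le0,\qquad b=(v_{\min}-d,\;d-v_{\max},\;q_{\min},\;-q_{\max}).\tag{3}$$
We call $b$ *feasible* if (3) has a solution, and *strictly feasible* if all the inequalities can hold strictly.

The signal $y$ selects among the solutions. When every line has impedance angle $\theta$, it is proportional to the gradient of the approximated losses [1].

## VI. Synchronous and asynchronous algorithms

Number the $N=4m$ constraints in any order. Each has a multiplier $\nu_k\ge0$, stored by the agent concerned. Let $\lambda_h$ be the multiplier of the upper voltage limit of agent $h$ minus that of its lower voltage limit. Define $\mu_h$ likewise for the power limits.

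When agent $h$ is activated, it performs three operations.

1. It measures $v_h$ and $y_h$, and obtains $y_l$ from each neighbor $l$.
2. For each of its four constraints $k$, it adds $\gamma_k$ times the signed violation to $\nu_k$, and replaces a negative result by zero.
3. It obtains the current $\mu_l$ from each neighbor and sets
$$q_h\leftarrow q_h-\gamma_0\Big(\lambda_h\sin\theta+\sum_l\hat G_{hl}(y_l+\mu_l)\Big).$$

In the **synchronous algorithm** all agents act at every iteration. The closed loop is
$$\begin{aligned}\nu_k(t+1)&=\big[\nu_k(t)+\gamma_k(t)\,(\Phi q(t)+b)_k\big]_+,\\ q(t+1)&=q(t)-\gamma_0(t)\,\hat G\big(Wq(t)+c+\hat\Phi^T\nu(t+1)\big).\end{aligned}\tag{4}$$

In the **asynchronous algorithm** one agent, drawn uniformly and independently at each iteration, updates its components of (4). This is the timer model of [1].

With $\gamma_0=1$ and a common dual step, (4) is the first-order form of the law in [1], up to normalization. We change only the step sizes:
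$$\gamma_k(t)=\eta(t)^{k+1}\quad(k=0,\dots,N),\qquad \eta(t)>0,\qquad \sum_t\eta(t)^{N+1}=\infty.\tag{5}$$

An *equilibrium* is a pair $(q,\nu)$ satisfying
$$Wq+c+\hat\Phi^T\nu=0,\qquad 0\le\nu\perp-(\Phi q+b)\ge0.$$
Its set point $q$ satisfies the true constraints (3).

## VII. Convergence analysis

### A. Radial grids

**Theorem 1.** Consider the model (2) of a radial grid, with arbitrary impedances $z$, weights $\hat z$ and angle $\theta$ as in Section III. There is $\eta_0>0$, independent of the loads and limits, such that the following hold for every $c$ and every feasible $b$.

1. Equilibria exist, and they all have the same set point $q^*$.
2. If the steps satisfy (5) and $\eta(t)\le\eta_0$ for all large $t$, the synchronous algorithm converges to an equilibrium from every initial state. The asynchronous algorithm does so almost surely.
3. For constant $\eta\le\eta_0$, the synchronous convergence is geometric.

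Theorem 1 follows from Proposition 1 and the next result, proved in Appendix B. In that result and in Theorem 2, $H$ and $\hat H$ may be any real matrices of the same size with $m$ columns. Then $N$ is the number of rows of $\Phi$, and each multiplier is assigned to one of the $m$ agents.

**Proposition 2.** If $W$ and $\hat G$ are symmetric positive definite and $(H,\hat H,W)$ is matched, the conclusions of Theorem 1 hold for (4).

**Corollary 1.** Take $\hat z_e=1$, $\theta=\pi/4$ and $\eta(t)=(t+1)^{-1/(N+1)}$. This law contains no electrical parameter of the grid. Under (2), it converges to a feasible set point on every radial grid with the given topology, whenever such a point exists.

**Remark 1.** Suppose that all lines have angle $\theta$, and that the minimizer of the approximated losses under the power limits alone respects the voltage limits. This minimizer is an equilibrium set point with $\lambda=0$. It therefore equals $q^*$, whatever $\hat z$ is.

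### B. Arbitrary sensitivity matrices

A diagonal $W$ corresponds to replacing $y_h$ by the marginal cost of a local quadratic cost.

**Theorem 2.** Let $W$ and $\hat G$ be symmetric positive definite. Exactly one of the following cases occurs.

1. *$H$ and $\hat H$ are sign-equivalent.* If $W$ is diagonal, the conclusions of Theorem 1 hold.
2. *Some nonzero minor of $H$ corresponds to a minor of $\hat H$ that is zero or has the opposite sign.* For every $c$ there is then a strictly feasible $b$ for which (4) fails. The violation $[\Phi q(t)+b]_+$ does not tend to zero, for any initial state and any positive, non-summable step sequences.
3. *All nonzero minors of $H$ keep their sign in $\hat H$, but some zero minor becomes nonzero.* There is then a feasible $b$ with a continuum of equilibrium set points.

In particular, let $W$ be diagonal. Sign-equivalence is necessary and sufficient for the existence of constant steps with which (4), for every $c$ and every feasible $b$, converges to a feasible set point independent of the initial state.

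The proof is in Appendix C.

### C. Meshed grids

Let $\mathcal G^\circ$ be $\mathcal G$ with bus $0$ removed. A *block* of $\mathcal G^\circ$ is a bridge or a maximal 2-connected subgraph. A vertex of a block is a *port* if it is joined to an agent by a path in $\mathcal G^\circ$, possibly trivial, that uses no edge of the block.

**Theorem 3.** The matrices $M(x)$ and $M(\hat x)$ are sign-equivalent for all positive $x,\hat x$ if and only if every block of $\mathcal G^\circ$ has at most three ports. Otherwise there are $x,\hat x$, with all ratios $\hat x_e/x_e$ arbitrarily close to one, for which two corresponding minors have strictly opposite signs.

The proof is in Appendix A.

For linearized grids with uniform X/R ratio this gives a dichotomy. If no block has four or more ports, the algorithm with a local cost tolerates every impedance error. This covers a ring closed through the substation. On every other topology, there are impedances and limits for which an arbitrarily small error defeats the algorithm, including the original law of [1].

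### D. Exact power flow and time-varying loads

The steps (5) can be extremely small. The sign structure also yields an explicit rate, if the model is updated from the ordinary control moves.

Let the grid be radial, and let $\mathcal Q=[q_{\min},q_{\max}]$ with $q_{\min}<q_{\max}$. For a line $e$ from bus $a$ down to bus $a'$, the exact branch equation [18] is
$$|u_a|^2=|u_{a'}|^2+2\Re(\bar z_eS_e)+|z_e|^2|i_e|^2.$$
Here $i_e$ is the line current, and $S_e$ is the net demand plus the line losses below $e$. Summing along the path from $0$ to $h$ gives, for the loads at time $t$,
$$v_t(q)=Hq+d(t)-\ell_t(q),\tag{6}$$
where
$$\ell_h=\sum_{e\in\text{path}(0,h)}\Big(\tfrac12|z_e|^2|i_e|^2+\sum_{e'\text{ below }e}(r_er_{e'}+x_ex_{e'})|i_{e'}|^2\Big)\ge0.$$

**Assumption 1.** For all $t$ and $q\in\mathcal Q$, the grid has an operating point $v_t(q)$, and $\|\ell_t(q)\|_\infty\le\rho$. A number $\underline x>0$ with $\underline x\le\min_ex_e$ is known.

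The constant $\rho$ is the linearization error of the true grid, and the controller does not need it. Let $\omega(v)$ be the $\infty$-norm distance from $v$ to the box $[v_{\min},v_{\max}]$. Let $F=\sqrt D\,\|q_{\max}-q_{\min}\|_1$, where $D$ is the depth of the tree.

**Adaptive algorithm.** Start from any $q(0)\in\mathcal Q$ and $\hat x(0)\ge\underline x$, and write $v(t)=v_t(q(t))$.

1. Choose $q(t+1)\in\mathcal Q$ minimizing $\omega\big(v(t)+M(\hat x(t))(q-q(t))\big)$. Call the predicted voltage $\hat v$.
2. Apply $q(t+1)$. Choose the agent $h$ for which the error $E(t)=v_h(t+1)-\hat v_h$ has the largest modulus.
3. For $e$ on the path from $0$ to $h$, let $\varphi_e$ be the sum of $q_l(t+1)-q_l(t)$ over the agents below $e$. Let $\varphi_e=0$ on the other lines. Set, componentwise,
$$\hat x(t+1)=\max\{\underline x,\;\hat x(t)+E(t)\varphi/F^2\}.$$

Step 1 is a network-wide linear program, so this law is not restricted to neighbor communication.

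**Theorem 4.** Consider the exact model (6) of a radial grid under Assumption 1. Let
$$\xi(t)=\omega(v(t))-\inf_{q\in\mathcal Q}\omega(v_t(q))$$
be the excess over the best achievable violation. For every horizon $T$,
$$\Big(\frac1T\sum_{t=1}^T\xi(t)^2\Big)^{1/2}\le\frac{2F\|\hat x(0)-x\|_2}{\sqrt T}+4\Big(\frac1T\sum_{t=1}^T\|d(t)-d(t-1)\|_\infty^2\Big)^{1/2}+5\rho.$$

The proof is in Appendix D. The initial model error enters only the vanishing term, and $\hat x(t)$ need not converge to $x$.

## VIII. Examples

**A two-line feeder.** Let
$$H=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad\hat H=\begin{bmatrix}1&1\\1&a\end{bmatrix}.$$
Theorem 1 applies for every $a>1$.

With box-constrained inputs and penalty weight $\kappa$, the test of [7] requires a positive diagonal $P$ for which $P(W+\kappa\hat H_h^TH_h)$ has a positive semidefinite symmetric part, for $h=1,2$. Suppose this holds for arbitrarily large $\kappa$. Normalize $P$ and pass to a limit. Then $P\hat H_h^T$ is parallel to $H_h^T$ for both $h$. The case $h=1$ forces $P\propto I$, and the case $h=2$ then forces $a=2$. For any $a\ne2$, the test therefore fails once $\kappa$ is large.

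**A four-bus loop.** Put agents on a cycle $1,2,3,4$, and join bus $1$ to bus $0$. By Lemma 1,
$$\det M(x)_{\{1,3\}\{2,4\}}=\frac{1}{\det\Lambda(x)}\Big(\frac1{x_{12}x_{34}}-\frac1{x_{14}x_{23}}\Big).$$
The controller must know which of the two products is larger, however close they are.

**Wrong topology.** By Lemma 1, the minors of order two of a radial grid record which pairs of paths between agents are disjoint in $\mathcal G^\circ$. A radial model that gets this wrong is not sign-equivalent to the grid. The all-ones model tried in [6] falls under case 2 of Theorem 2 when $m\ge2$, so its success cannot extend to all limits.

## IX. Conclusions

On linear plants with a separable quadratic cost, the signs of the minors decide whether the feedback law (4) can be tuned to reach a unique feasible set point. On radial grids the topology fixes these signs, and the law of [1] tolerates any impedance error once its steps are separated.

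Theorem 1 has three limitations. It gives no useful bound on $\eta_0$ for large grids, and it claims nothing for a common step size. It enforces the power limits only asymptotically, as does the analysis in [1]. Finally, it concerns the linearized model. Theorem 4 removes these limitations at the price of a central computation and an error of order $\rho$.

## Appendix A. Proof of Proposition 1 and Theorem 3

*Proof of Proposition 1.* If $\alpha$ contains both limits of one quantity, then both $\Phi_\alpha$ and $\hat\Phi_\alpha$ have dependent rows, and there is nothing to prove. Otherwise, changing row signs does not affect $\det K_{\alpha\alpha}$. We may thus assume that $\Phi_\alpha$ consists of the rows $\mathcal A$ of $H$ and the rows $\mathcal B$ of $I$, with $\mathcal A,\mathcal B\subseteq\mathcal C$.

Since the grid is a tree, $A$ is invertible. Define
$$\Psi(x)=\begin{bmatrix}(\Lambda(x)^{-1})_{\mathcal A}\\ (I_n)_{\mathcal B\cup\mathcal U}\end{bmatrix}A^T=\begin{bmatrix}(A^{-1}\operatorname{diag}(x))_{\mathcal A}\\(A^T)_{\mathcal B\cup\mathcal U}\end{bmatrix}.$$
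Its rows are independent exactly when those of $\Phi_\alpha$ are.

The $\mathcal U\mathcal U$ block of $\Psi(x)\operatorname{diag}(w)^{-1}\Psi(\hat x)^T$ is $\Lambda(w)_{\mathcal U\mathcal U}$. Its Schur complement is $K_{\alpha\alpha}$, because the Schur complement of the same block in $\Lambda(w)$ is $W^{-1}$. By the Cauchy–Binet formula,
$$\det\Lambda(w)_{\mathcal U\mathcal U}\;\det K_{\alpha\alpha}=\sum_\beta\frac{\det\Psi(x)_{\cdot\beta}\;\det\Psi(\hat x)_{\cdot\beta}}{\prod_{e\in\beta}w_e}.$$
It suffices to show that the sign of $\det\Psi(x)_{\cdot\beta}$ does not depend on $x$. By continuity, it is enough to show that this determinant vanishes either for all $x>0$ or for none.

Consider
$$Y=\begin{bmatrix}0&A^T\\-A&\operatorname{diag}(x)\end{bmatrix},$$
indexed by the buses $1,\dots,n$ and the lines. Keep the rows of $\mathcal B\cup\mathcal U$ and of all lines. Keep the columns of the buses outside $\mathcal A$ and of the lines in $\beta$. A kernel vector of this square submatrix is a pair $(v,f)$ such that $f$ is supported on $\beta$, the vector $v=A^{-1}\operatorname{diag}(x)f$ vanishes on $\mathcal A$, and $A^Tf$ vanishes on $\mathcal B\cup\mathcal U$. The submatrix is therefore singular exactly when $\Psi(x)_{\cdot\beta}$ is.

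The graph of $Y$ is a forest. By Lemma 1, each minor of $Y$ is either identically zero or, up to sign, a fixed principal minor. In a principal minor, only fixed points and transpositions contribute. A fixed point contributes $0$ or $x_e$, and a transposition along an edge contributes $-Y_{ab}Y_{ba}=1$. A principal minor is thus a polynomial in $x$ with nonnegative coefficients. It vanishes for all $x>0$ or for none. ∎

*Proof of Theorem 3.* Apply Lemma 1 to $Y=\Lambda(x)$, whose graph is $\mathcal G^\circ$. For $\mathcal I,\mathcal J\subseteq\mathcal C$, the minor $\det M(x)_{\mathcal I\mathcal J}$ has the sign of the sum (1). Each term of the sum has the sign of its linkage.

Suppose that every block has at most three ports. A path between agents that uses an edge of a block meets the block in a single subpath, whose ends are two distinct ports. Hence at most one path of a linkage uses edges of any given block.

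Form the forest that has the buses and the blocks as vertices, each block being joined to its buses. Replace each passage through a block by a passage through its vertex. This gives a linkage in the forest with the same permutation. That linkage is unique, so all terms of (1) have the same sign, which does not depend on $x$.

Conversely, suppose that a block has four ports $a_1,\dots,a_4$. They lie in different components once the edges of the block are deleted. They are therefore joined to agents $h_1,\dots,h_4$ by disjoint paths outside the block.

By Menger's theorem, the block contains two disjoint paths between any two disjoint pairs of its vertices. After relabeling, it contains disjoint paths $a_1a_2$ and $a_3a_4$. Apply the theorem again to $\{a_1,a_2\}$ and $\{a_3,a_4\}$. After possibly exchanging the labels $3$ and $4$, the block also contains disjoint paths $a_1a_4$ and $a_3a_2$. Thus there are linkages of both signs from $\{h_1,h_3\}$ to $\{h_2,h_4\}$.

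Take either linkage $\mathcal P$. Add a forest that joins each remaining bus to exactly one vertex of $\mathcal P$ or to bus $0$. Set $1/x_e=1$ on the edges of $\mathcal P$ and of this forest, and $1/x_e=0$ elsewhere. Only the term of $\mathcal P$ survives in (1), and its principal minor is positive. The sum is a polynomial in the numbers $1/x_e$, so it keeps the sign of $\mathcal P$ when the zeros are made slightly positive.

The polynomial therefore takes both signs at positive points. It changes sign at some point of the segment joining them. Points on the two sides of that point give $x$ and $\hat x$. ∎

## Appendix B. Proof of Proposition 2

The triple is matched throughout this appendix. All principal minors of $K$ are nonnegative, so those of $K+\varepsilon I$ are positive for $\varepsilon>0$. We use $\varepsilon\in(0,1]$ as a regularization, and remove it at the end. Unless stated otherwise, constants depend only on $H,\hat H,W,\hat G$.

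**Lemma 2.** For each $\alpha$ there are matrices $Y_1,Y_2$ with $\Phi_\alpha=K_{\alpha\alpha}Y_1$ and $\hat\Phi_\alpha^T=Y_2K_{\alpha\alpha}$. The matrices
$$(K_{\alpha\alpha}+\varepsilon I)^{-1}\Phi_\alpha,\qquad\hat\Phi_\alpha^T(K_{\alpha\alpha}+\varepsilon I)^{-1}$$
are bounded uniformly in $\varepsilon$.

*Proof.* Apply Definition 2 to maximal independent sets of rows. This shows that $K_{\alpha\alpha}$, $\Phi_\alpha$ and $\hat\Phi_\alpha$ have the same rank $r$, which gives the two factorizations.

The principal minors of order $r$ of $K_{\alpha\alpha}$ have a positive sum. Hence the eigenvalue $0$ has algebraic multiplicity $|\alpha|-r$, equal to its geometric multiplicity. It follows that $(K_{\alpha\alpha}+\varepsilon I)^{-1}K_{\alpha\alpha}$ stays bounded as $\varepsilon\to0$. ∎

The next lemma says that constraints which conflict in the model also conflict in the plant.

**Lemma 3.** Let $\hat\nu\ge0$ be nonzero, with $\hat\Phi^T\hat\nu=0$. Then there is a nonzero $\bar\nu\ge0$ with $\Phi^T\bar\nu=0$ and $\operatorname{supp}\bar\nu\subseteq\operatorname{supp}\hat\nu$.

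*Proof.* Let $\alpha=\operatorname{supp}\hat\nu$ and $Q=K_{\alpha\alpha}$, so that $Q\hat\nu_\alpha=0$. By (F1) there is $a_\varepsilon\ge0$ with $(Q^T+\varepsilon I)a_\varepsilon\ge\mathbf 1$. A limit point $a$ of $a_\varepsilon/\|a_\varepsilon\|$, as $\varepsilon\to0$, satisfies $a\ge0$ and $Q^Ta\ge0$.

Since $\hat\nu_\alpha^TQ^Ta=0$ and $\hat\nu_\alpha>0$, we have $Q^Ta=0$. Lemma 2 gives $\Phi_\alpha^Ta=0$. Extend $a$ by zeros. ∎

For $J=\{1,\dots,k\}$, with $0\le k\le N$, consider the *level-$k$ system*
$$Wq+c+\hat\Phi_J^T\nu_J=0,\qquad0\le\nu_J\perp\varepsilon\nu_J-\Phi_Jq-b_J\ge0.\tag{7}$$

**Lemma 4.** System (7) has a unique solution for all $b$ and $c$. Its component $q$ is Lipschitz in $(b,c)$, and $\nu_J$ is Lipschitz in $c$, with constants independent of $\varepsilon$, $b$ and $c$.

*Proof.* Eliminate $q$ and apply (F1) to $K_{JJ}+\varepsilon I$. On each piece,
$$\nu_\alpha=(K_{\alpha\alpha}+\varepsilon I)^{-1}(b_\alpha-\Phi_\alpha W^{-1}c),\qquad q=-W^{-1}(c+\hat\Phi_\alpha^T\nu_\alpha).$$
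Lemma 2 bounds the relevant derivatives. ∎

**Step 1: existence.** Let $(q_\varepsilon,\nu_\varepsilon)$ solve the level-$N$ system. The rows $\pm I$ of $\Phi$ give $\|q_\varepsilon\|=O(1+\varepsilon\|\nu_\varepsilon\|)$ for fixed $b,c$. The same bound then holds for $\|\hat\Phi^T\nu_\varepsilon\|$.

Suppose that $\|\nu_\varepsilon\|\to\infty$ along a sequence $\varepsilon\to0$. Along a subsequence, $\nu_\varepsilon/\|\nu_\varepsilon\|$ tends to some $\hat\nu$ with $\hat\Phi^T\hat\nu=0$. Take $\bar\nu$ from Lemma 3. Eventually $\nu_\varepsilon$ is positive on the support of $\bar\nu$, and so
$$\bar\nu^Tb=\bar\nu^T(\Phi q_\varepsilon+b)=\varepsilon\,\bar\nu^T\nu_\varepsilon>0.$$
But multiplying (3) by $\bar\nu^T$ at a feasible point gives $\bar\nu^Tb\le0$. Hence $(q_\varepsilon,\nu_\varepsilon)$ stays bounded, and any limit point is an equilibrium.

**Step 2: uniqueness of the set point.** An equilibrium $(q^*,\nu^*)$ solves the level-$N$ system with $b+\varepsilon\nu^*$ in place of $b$. By Lemma 4, the set points of two equilibria differ by $O(\varepsilon)$ for every $\varepsilon$. They are therefore equal.

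**Step 3: partial equilibria.** Fix an equilibrium $\zeta^*=(q^*,\nu^*)$ and put $b'=b+\varepsilon\nu^*$. We study the iteration obtained from (4) by replacing $\Phi q+b$ with $\Phi q+b'-\varepsilon\nu$. We measure $q$ in the norm $(q^TWq)^{1/2}$. Below, $L\ge1$ is a sufficiently large constant, and $\eta\le1/L$.

Given a state $\zeta=(q,\nu)$, freeze $\nu_{k+1},\dots,\nu_N$. Solve the level-$k$ system with the data $b'$ and $c+\sum_{j>k}\hat\Phi_j^T\nu_j$. Call its set point $q^k$ and, if $k\ge1$, call its last multiplier $\nu_k^\circ$. Define
$$D_0=\|q-q^0\|,\qquad D_k=|\nu_k-\nu_k^\circ|.$$
By Lemma 4, these functions are Lipschitz in $\zeta$, uniformly in $\varepsilon$. They vanish at $\zeta^*$.

For $k\ge1$, regard
$$\phi_k(\nu_k)=\Phi_kq^{k-1}+b_k'-\varepsilon\nu_k$$
as a function of $\nu_k$. It is $L$-Lipschitz. On a piece with active set $\alpha\subseteq\{1,\dots,k-1\}$, put $\beta=\alpha\cup\{k\}$. Variations satisfy $(K_{\beta\beta}+\varepsilon I)\,\delta\nu_\beta=-\delta\phi_k\mathbf 1_k$. By Cramer's rule, the slope of $\phi_k$ is
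$$-\det(K_{\beta\beta}+\varepsilon I)/\det(K_{\alpha\alpha}+\varepsilon I)<0.$$

The map $a\mapsto[a+\gamma_k\phi_k(a)]_+$ is therefore nondecreasing and 1-Lipschitz, and it fixes $\nu_k^\circ$. Let $\tilde\nu_k$ be the image of $\nu_k$, and put $s_k=|\tilde\nu_k-\nu_k|$. Then $\tilde\nu_k$ lies between $\nu_k$ and $\nu_k^\circ$, so
$$|\tilde\nu_k-\nu_k^\circ|=D_k-s_k.\tag{8}$$

We claim that
$$\gamma_k\|q^{k-1}-q^k\|\le Ls_k.\tag{9}$$
First, $q^{k-1}=q^k$ when $\nu_k=\nu_k^\circ$. Hence $\|q^{k-1}-q^k\|\le LD_k$. Second, the level-$(k-1)$ solution, together with $\nu_k$, solves the level-$k$ system with $b_k'$ replaced by $b_k'-\phi_k(\nu_k)$. Hence $\|q^{k-1}-q^k\|\le L|\phi_k(\nu_k)|$.

If $\nu_k+\gamma_k\phi_k(\nu_k)\ge0$, then $s_k=\gamma_k|\phi_k(\nu_k)|$. Otherwise, monotonicity of $a\mapsto a+\gamma_k\phi_k(a)$ gives $\phi_k(0)<0$, so $\nu_k^\circ=0$ and $s_k=D_k$. In both cases (9) follows.

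Put $s_0=\gamma_0D_0/L$ and $S=\sum_{k=0}^Ns_k$. The actual update of $\nu_k$ uses $q$ where $\tilde\nu_k$ uses $q^{k-1}$. By (9) and (5), the two results differ by at most
$$\gamma_kL\|q-q^{k-1}\|\le L^2\sum_{i<k}\frac{\gamma_k}{\gamma_i}s_i\le\eta L^2S.\tag{10}$$

**Step 4: a Lyapunov function.** Each variable is updated with probability $\pi$, where $\pi=1$ in the synchronous case and $\pi=1/m$ in the asynchronous case. A superscript $+$ denotes the next iterate, and expectations are conditional on the current state. By (10),
$$\mathbb E|\nu_j^+-\nu_j|\le\pi(s_j+\eta L^2S).$$
Since $\nu_k^\circ$ is a Lipschitz function of $\nu_{k+1},\dots,\nu_N$, (8) and (10) give, for $k\ge1$,
$$\mathbb ED_k^+\le D_k-\pi s_k+\pi\eta L^2S+\pi L\sum_{j>k}(s_j+\eta L^2S).\tag{11}$$

The same inequality holds for $k=0$. Let $\Pi$ be the diagonal matrix that selects the active agents, so that $\mathbb E\Pi=\pi I$. Then
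$$q^+-q^0(\nu^+)=(I-\gamma_0\Pi\hat GW)\big(q-q^0(\nu^+)\big).$$
For small $\gamma_0$, the matrix on the right has norm at most $2$. Moreover, for every fixed vector $a$,
$$\mathbb E\|(I-\gamma_0\Pi\hat GW)a\|^2=\|a\|^2-2\pi\gamma_0\,a^TW\hat GWa+O(\gamma_0^2)\|a\|^2\le(1-\pi\gamma_0/L)^2\|a\|^2.$$
Apply this to $a=q-q^0(\nu)$, and bound $q^0(\nu)-q^0(\nu^+)$ by the change in $\nu$. This gives (11) for $k=0$.

Set $R=2L+1$ and $V=\sum_{k=0}^NR^kD_k$. We have $L\sum_{k<j}R^k\le R^j/2$. Summing (11) therefore gives
$$\mathbb EV^+\le V-\frac\pi2\sum_jR^js_j+\pi\eta C_1S,\qquad C_1=L^2(1+NL)\sum_kR^k.$$
Choose $\eta_0\le1/(4C_1)$ small enough for the preceding estimates. For $\eta\le\eta_0$,
$$\mathbb EV^+\le V-\pi S/4.$$

The change in $q$ is at most a constant times $\gamma_0(D_0+\|\nu^+-\nu\|)$. Thus $\mathbb E\|\zeta^+-\zeta\|$ is at most a constant times $S$. Also, $V$ is at most a constant times $\|\zeta-\zeta^*\|$. If $\eta(t)\le\eta_0$ for $t\ge t_0$, we obtain, for every $t_1$,
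$$\mathbb E\Big[\sum_{t=t_0}^{t_1}\|\zeta(t+1)-\zeta(t)\|\;\Big|\;\zeta(t_0)\Big]\le C_2\|\zeta(t_0)-\zeta^*\|.\tag{12}$$
Neither $\eta_0$ nor $C_2$ depends on $\varepsilon$, $b$, $c$ or $\zeta^*$.

**Step 5: convergence.** On a finite horizon there are finitely many activation sequences, and the iterates are continuous in $\varepsilon$. Letting $\varepsilon\to0$ proves (12) for the original algorithm. Now let $t_1\to\infty$. The trajectory has finite length almost surely, and so it converges to some $(q^\infty,\nu^\infty)$.

For each variable, the sum of the step sizes actually applied diverges almost surely. Indeed, its terms are independent, bounded and nonnegative, and their expectations have a divergent sum by (5). Convergence then excludes each of the following:

- $(\Phi q^\infty+b)_k>0$;
- $(\Phi q^\infty+b)_k<0$ together with $\nu_k^\infty>0$;
- a nonzero component of $\hat G(Wq^\infty+c+\hat\Phi^T\nu^\infty)$.

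The limit is therefore an equilibrium.

Finally, take synchronous updates and constant $\eta$. Let $\mathcal L(t)$ be the length of the trajectory after time $t$. Since (12) holds for every equilibrium, $\mathcal L(t)$ is at most $C_2$ times the distance from $\zeta(t)$ to the set of equilibria. Apply (F2) to the map $\zeta\mapsto\zeta^+-\zeta$. For large $t$,
$$\mathcal L(t)\le C_3\|\zeta(t+1)-\zeta(t)\|=C_3\big(\mathcal L(t)-\mathcal L(t+1)\big),$$
where $C_3$ may depend on $b$, $c$ and $\eta$. Hence $\mathcal L(t)$ decays geometrically. ∎

## Appendix C. Proof of Theorem 2

*Case 1.* Each minor of $\Phi$ is zero, $\pm1$, or plus or minus a minor of $H$, according to a rule that depends only on the index sets. Thus $\Phi$ and $\hat\Phi$ are sign-equivalent. For diagonal $W$,
$$\det K_{\alpha\alpha}=\sum_\beta\frac{\det\Phi_{\alpha\beta}\,\det\hat\Phi_{\alpha\beta}}{\prod_{i\in\beta}W_{ii}}.$$
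The triple is therefore matched, and Proposition 2 applies.

For the other two cases, let $\Theta=\begin{bmatrix}H\\I\end{bmatrix}$ and $\hat\Theta=\begin{bmatrix}\hat H\\I\end{bmatrix}$. Up to common signs, their maximal minors are $1$ and the minors of $H$ and $\hat H$. Call a set $B$ of $m$ rows *good* if $\det\Theta_B\det\hat\Theta_B>0$. The rows of $I$ form a good set. Recall that any two row bases of a matrix are joined by a chain of bases, each obtained from the previous one by exchanging a single row.

*Case 2.* Some basis of $\Theta$ is not good. Along a chain we find a good $B$, and rows $i\in B$ and $j\notin B$, such that exchanging $i$ for $j$ gives a basis of $\Theta$ that is not good. Put
$$a=\Theta_B^{-1}\mathbf 1_i,\qquad\hat a=\hat\Theta_B^{-1}\mathbf 1_i.$$
By Cramer's rule, $\Theta_ja\ne0$ and $(\Theta_ja)(\hat\Theta_j\hat a)\le0$.

Let $\alpha$ consist of the following rows of $\Phi$:

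- $\pm\Theta_l$, for $l\in B\setminus\{i\}$;
- $\Theta_i$;
- whichever of $\pm\Theta_j$ is negative on $a$.

Then $\hat\Phi_\alpha\hat a\ge0$. Moreover, $\Phi_\alpha q\le0$ implies $q=0$. Indeed, the first group of rows makes $q$ a multiple of $a$, and the last two rows force the multiple to be zero.

Let $\bar q=W^{-1}(\hat a-c)$. Choose $b$ so that $(\Phi\bar q+b)_k=-\delta$ for $k\in\alpha$, and $(\Phi\bar q+b)_k=-1$ otherwise. For $\delta>0$ this $b$ is strictly feasible, and the feasible set shrinks to $\{\bar q\}$ as $\delta\to0$. Fix $\delta$ so small that, on a neighborhood of the feasible set,
$$(\Phi q+b)_k\le-\tfrac12\quad(k\notin\alpha),\qquad\hat a^T(Wq+c)\ge\tfrac12\|\hat a\|_2^2.$$

Suppose that the violation tends to zero. Then $q(t)$ is bounded and eventually stays in this neighborhood. The multipliers outside $\alpha$ vanish after a finite time, because their steps are not summable. From then on, (4) and $\hat\Phi_\alpha\hat a\ge0$ give
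$$\hat a^T\hat G^{-1}q(t+1)\le\hat a^T\hat G^{-1}q(t)-\tfrac12\gamma_0(t)\|\hat a\|_2^2.$$
This contradicts the boundedness of $q(t)$.

*Case 3.* Now use a chain of bases of $\hat\Theta$. It yields a good $B$ and an exchange of $i$ for $j$ whose result is a basis of $\hat\Theta$ but is singular for $\Theta$. With $a$ as above, $\Theta_ja=0$.

Set $b_k=0$ for both signs of the rows in $(B\setminus\{i\})\cup\{j\}$, and $b_k=-1$ otherwise. Every small multiple of $a$ is feasible and makes all these rows tight. The corresponding rows of $\hat\Phi$ positively span $\mathbb R^m$. Each such multiple is therefore an equilibrium set point. ∎

## Appendix D. Proof of Theorem 4

Fix $t$, and write $q^+=q(t+1)$ and $\hat H=M(\hat x(t))$. We first show that the minimizer for the model is also a minimizer for the true sensitivity:
$$\omega\big(\hat v+H(q-q^+)\big)\ge\omega(\hat v)\qquad\text{for all }q\in\mathcal Q.\tag{13}$$

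This is clear if $\omega(\hat v)=0$. Otherwise, linear programming duality gives a nonzero $\hat\nu\ge0$ with $\hat\Phi^T\hat\nu=0$. It is supported on the voltage limits that $\hat v$ violates by exactly $\omega(\hat v)$, and on the power limits that are tight at $q^+$.

By Proposition 1 and Lemma 3, there is a nonzero $\bar\nu\ge0$, supported on these same rows, with $\Phi^T\bar\nu=0$. The tight power rows are independent, so the support of $\bar\nu$ contains a voltage row.

For $q\in\mathcal Q$, the power rows contribute nonpositive terms to
$$\sum_k\bar\nu_k\Phi_k(q-q^+)=0.$$
Hence some voltage row $k$ in the support has $\Phi_k(q-q^+)\ge0$. Its violation does not decrease, which proves (13).

By (6) and $0\le\ell\le\rho$, the vector $v_{t+1}(q)$ is within $|E(t)|+\rho$ of $\hat v+H(q-q^+)$ in the $\infty$-norm. Also, $v(t+1)$ is within $|E(t)|$ of $\hat v$. Since $\omega$ is 1-Lipschitz, (13) gives
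$$\xi(t+1)\le2|E(t)|+\rho.\tag{14}$$

It remains to bound the prediction errors. We use the standard energy argument for the least-mean-squares update [19]. By (6),
$$E(t)=\varphi^T(x-\hat x(t))+g(t),\qquad|g(t)|\le\|d(t+1)-d(t)\|_\infty+\rho.$$
We have $\|\varphi\|_2\le F$, and clipping at $\underline x$ does not increase the distance to $x$. Hence
$$\|\hat x(t+1)-x\|_2^2\le\|\hat x(t)-x\|_2^2-\frac{E(t)^2-2E(t)g(t)}{F^2}.$$

Sum over $t=0,\dots,T-1$ and apply the Cauchy–Schwarz inequality. With norms taken over time,
$$\|E\|_2^2\le F^2\|\hat x(0)-x\|_2^2+2\|E\|_2\|g\|_2.$$
Therefore $\|E\|_2\le F\|\hat x(0)-x\|_2+2\|g\|_2$. Substituting this into (14) and dividing by $\sqrt T$ proves the theorem. ∎
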